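# Minimax Rates for Maximum Likelihood Estimation of Rank-Based Choice Models from Polynomially Many Transactions

Claude

*Autonomous unpublished manuscript*

The market discovery algorithm of van Ryzin and Vulcano (2015) computes a maximum likelihood estimate of a distribution over preference rankings. They show that the fitted choice probabilities are consistent when each observed offer set recurs in a positive fraction of the periods. We strengthen this to a finite-sample guarantee. Suppose that demand follows a rank-based model on $n$ products, at most $k$ products are offered at a time, and $T$ independent transactions are observed. Then every maximizer of the likelihood has expected squared Hellinger error $O(\sqrt{nk\ell/T})$, averaged over the offer set distribution, where $\ell=\log(2+\min\{k,\log(2+T/n)\})$. Offer sets need not repeat, and choice probabilities may be arbitrarily small. For any fixed integer $r\ge1$, if $k\ge r+2$ and $nk^{1+1/r}\le T\le n^{2r}$, no estimator has a better worst-case rate. For $k=n$, the minimax rate in this range is therefore $n\sqrt{(\log\log n)/T}$.

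*Keywords:* demand estimation; random utility models; maximum likelihood; minimax rates; column generation

## 1. Introduction

A retailer or hotel that forecasts demand must account for substitution among the products that happen to be available. The rank-based choice model does so without parametric assumptions. Each customer carries a ranking of the alternatives and takes the best one on offer, and the market is a probability distribution over rankings. Every random utility model has this form.

This generality comes with a factorial number of parameters. Van Ryzin and Vulcano (2015) address the resulting computational problem with their *market discovery* algorithm, a column generation method that ends at a global maximum likelihood estimate (MLE). Their guarantee for this estimate (Proposition 2 and Corollary 1 there) is asymptotic. If every observed offer set appears in a positive limiting fraction of the periods, the fitted probabilities on those sets converge to the true ones.

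Three questions remain. First, how many transactions are needed? Second, does the fitted model predict well on offer sets that are absent from the data, where different maximizers of the likelihood may disagree? Third, does optimizing over all rankings overfit, so that a penalized or sparser estimator would do better?

In this paper, we answer these questions for correctly specified demand and independent transactions. Theorem 1 shows that every MLE has squared Hellinger risk at most of order $\sqrt{nk/T}$, times a factor that grows no faster than $\sqrt{\log\log T}$. The bound holds for any distribution of offer sets and covers a fresh draw from that distribution. Theorem 2 gives a lower bound for all estimators. The two match, iterated logarithm included, when $k\ge r+2$ and $nk^{1+1/r}\le T\le n^{2r}$ for a fixed integer $r$. In that range, no regularization improves the worst-case risk by more than a factor depending on $r$.

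The upper bound comes from the type discovery subproblem of the algorithm. We show that the risk is controlled by the value of this subproblem under randomly signed weights. We then bound that value through a new count of the ways in which a ranking can be compatible with a small number of transactions.

We discuss earlier work in §2 and state the model and main results in §3. The upper bound is developed in §4 and the lower bound in §5. In §6 we treat adaptive availability and censored demand, and §7 concludes. Proofs are in the appendix.

## 2. Literature Review

Much of the work on rank-based models concerns computation. Farias et al. (2013) derive robust revenue predictions, and van Ryzin and Vulcano (2015) maximize the likelihood. Jagabathula and Rusmevichientong (2019), Ho-Nguyen and Kılınç-Karzan (2021), Chierichetti et al. (2023), and Costa et al. (2026) give further algorithms for fitting the model to data.

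Finite-sample theory exists for structured families. Hajek et al. (2014) and Seshadri et al. (2020) analyze logit models and their relatives. Aouad and Désir (2022) bound the generalization error of neural random utility models under norm constraints that keep choice probabilities away from zero.

Our problem is also one of estimating the weights of a mixture with $K$ known components. Following Li and Barron (1999), Rakhlin et al. (2005) and Dalalyan and Sebbar (2017) obtain the rate $\sqrt{(\log K)/T}$ for the MLE. Their constants depend on a positive lower bound on the densities, whereas our components take the values zero and one. Compton et al. (2026) allow arbitrary components and obtain the rate $K/T$, which is optimal over all dictionaries. Here $K$ is factorial in $n$.

The closest benchmark comes from sparse approximation. Chierichetti et al. (2021) approximate any random utility model by a few sampled rankings, and show that $\tilde\Theta(n^2)$ bits are needed and suffice to describe it approximately. Combining such sampling with the argument of Li and Barron gives the rate $\sqrt{nk\log n/T}$, as we verify in §6. Our results show that this rate is not sharp for independent transactions and polynomial $T$. We know of no earlier determination of the minimax rate for this model. Optimality of the MLE also needs proof, since it can fail over large classes (Birgé and Massart 1993, Bilodeau et al. 2023).

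Several of our tools are borrowed. Passing to the midpoint of the estimate and the truth is standard for convex models (van de Geer 2000). Contraction was applied to mixtures by Rakhlin et al. (2005), and symmetrization with a negative offset is due to Liang et al. (2015). Deriving packing bounds by sampling goes back to Dudley (1978); see Dutta et al. (2016) for sparse set systems. Our counting argument starts from the classical fact that an acyclic orientation is determined by its in-degrees. The lower bound uses averages of randomly chosen components, as in Tsybakov (2003). Its use of products that identify customer types is in the spirit of Chierichetti et al. (2021).

## 3. Problem Description

### 3.1. Model Basics

The alternatives are $\mathcal N=\{0,1,\dots,n\}$, where $0$ is the no-purchase option. An *offer set* $S$ consists of $0$ and between one and $k$ products, where $k\le n$. We write $d=n+1$, $\kappa=k+1$, and $[m]=\{1,\dots,m\}$.

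A *customer type* is a ranking $\sigma$ of $\mathcal N$, and it chooses the first alternative in $S$. Van Ryzin and Vulcano exclude the rankings that begin with $0$. Our results hold whether or not these are excluded. A distribution $\mathbf x$ over types induces the choice probabilities

$$q(j\mid S)=\sum_\sigma x_\sigma\,\mathbf 1\{\sigma\text{ chooses }j\text{ from }S\}.$$

Let $\mathcal Q$ be the convex set of all such $q$, and let $p\in\mathcal Q$ be the true model.

Until §6.2, arrivals are observed and periods without an arrival are discarded. The data are transactions $z_t=(j_t,S_t)$, $t\in[T]$, with $j_t$ drawn from $p(\cdot\mid S_t)$.

For an offer set $S$ and a distribution $\nu$ of offer sets, we measure error by

$$h_S^2(q,p)=\sum_{j\in S}\Big(\sqrt{q(j\mid S)}-\sqrt{p(j\mid S)}\Big)^2,\qquad H_\nu^2(q,p)=\mathbb E_{S\sim\nu}\,h_S^2(q,p).$$

Total variation distance is at most $h_S$. Hence, for prices in $[0,1]$, $H_\nu^2$ also bounds the mean squared error of the predicted revenue per customer.

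### 3.2. Formulation of the Estimation Problem

The log-likelihood is $\mathcal L(q)=\sum_t\log q(z_t)$, where $q(z_t)=q(j_t\mid S_t)$. For $\varepsilon\ge0$, we call $\hat q\in\mathcal Q$ an *$\varepsilon$-MLE* if $\mathcal L(\hat q)\ge\max_{\mathcal Q}\mathcal L-\varepsilon T$.

The *compatibility matrix* $A$ has a row for each transaction and a column for each type. The column $a$ of type $\sigma$ has $a_t=1$ if $\sigma$ chooses $j_t$ from $S_t$, and $a_t=0$ otherwise. We write $a\in A$ for a column. At a current estimate $q$, market discovery solves the subproblem

$$V(q)=\max_{a\in A}\sum_t\frac{a_t}{q(z_t)}.\tag{1}$$

By Jensen's inequality, $\mathcal L(q')-\mathcal L(q)\le T\log(V(q)/T)$ for all $q'\in\mathcal Q$ (cf. Lindsay 1983). Stopping the algorithm once $V(q)\le(1+\varepsilon)T$ therefore returns an $\varepsilon$-MLE.

### 3.3. Theoretical Properties of the MLE

Throughout, $C$ denotes a universal constant, and $c_r,C_r$ denote positive constants that depend only on $r$. Their values may change between occurrences. Define

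$$\ell(x)=\log\big(2+\min\{k,\ \log(2+x)\}\big).$$

**Theorem 1.** *Let $p\in\mathcal Q$, let the transactions be independent, and let $\nu$ be the average of the distributions of $S_1,\dots,S_T$. Every $\varepsilon$-MLE $\hat q$, however it is selected, satisfies*

$$\mathbb E\,H_\nu^2(\hat q,p)\le C\sqrt{\frac{nk\,\ell(T/n)}{T}}+24\varepsilon .$$

For offer sets fixed in advance, this bounds the average error over those sets. For i.i.d. offer sets, it bounds the error on a new one. The rate is retained if market discovery is stopped with $\varepsilon=\sqrt{nk/T}$.

*Illustrative Example.* Suppose that each period offers a uniformly random nonempty set of products and that $T=n^3$. For large $n$, with high probability no offer set appears twice, and the next one differs from all of them. A guarantee based on recurring offer sets says nothing here. Theorem 1 shows that the expected error on the next offer set is $O(\sqrt{(\log\log n)/n})$.

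To assess optimality, define the minimax risk

$$\mathcal R(n,k,T)=\sup_\nu\ \inf_{\hat q}\ \sup_{p\in\mathcal Q}\ \mathbb E\,H_\nu^2(\hat q,p).$$

Here the transactions are i.i.d. with $S_t\sim\nu$. The estimator may know $\nu$ and need not belong to $\mathcal Q$.

**Theorem 2.** *Let $r\ge1$ be an integer. If $r+2\le k\le n$ and $T\le n^{2r}$, then*

$$\mathcal R(n,k,T)\ge c_r\min\left\{1,\ \sqrt{\frac{nk\,\ell(T/(nk))}{T}}\right\}.$$

**Corollary 1.** *If $r+2\le k\le n$ and $nk^{1+1/r}\le T\le n^{2r}$, then*

$$c_r\sqrt{\frac{nk\,\ell(T/n)}{T}}\le\mathcal R(n,k,T)\le C\sqrt{\frac{nk\,\ell(T/n)}{T}},$$

*and every MLE attains the upper bound. For $k=n$, the rate is $n\sqrt{(\log\log n)/T}$, up to factors depending on $r$.*

Under the hypotheses of Theorem 2, the minimax risk is of constant order when $T\le nk$. For $nk<T<nk^{1+1/r}$, our bounds can differ by a factor of order $\sqrt{\log\log k}$, and we do not close this gap. Some upper limit on $T$ is unavoidable, because for fixed $n$ the rate is eventually $1/T$.

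## 4. Analysis of the Estimation Procedure

### 4.1. Reduction to a Randomized Discovery Subproblem

Let $\xi_1,\dots,\xi_T$ be independent uniform signs, independent of the data. For given transactions and weights $b\in[0,1]^T$, define

$$\Phi(b)=\mathbb E_\xi\max_{a\in A}\sum_t(\xi_tb_t-b_t^2)\,a_t .$$

This is the expected value of subproblem (1) when its weights are replaced by noise with a negative drift. It measures how well a single type can fit noise.

**Proposition 1.** *In the setting of Theorem 1, for each $\eta\in(0,1/2]$ there are weights $b_t=b(z_t)\in[0,1]$ such that*

$$\mathbb E\,H_\nu^2(\hat q,p)\le C\Big(\eta+\frac{k}{\eta T}\,\mathbb E\,\Phi(b)\Big)+24\varepsilon .$$

### 4.2. Counting Customer Types

A union bound over all rankings gives $\Phi(b)=O(n\log n)$. To do better, we count the columns of $A$ that have few ones.

**Proposition 2.** *For any $T$ transactions and any real $s>0$, the number of distinct columns of $A$ with at most $s$ ones is at most*

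$$\Big[e^3\,(1+s/d)^2\,\min\{k,\ 1+\log(1+T/s)\}\Big]^d .$$

For $s$ of order $d$, this is at most $(C\log(2+T/d))^d$. A bound based on VC dimension alone would have $T/d$ in place of its logarithm.

The proof recovers a column by repeatedly asking whether an alternative can be ranked next. A transaction is compatible only if every competing alternative is rejected until the chosen one has been placed. This is exponentially unlikely in the total acceptance probability of those questions, which produces the logarithm.

### 4.3. Value of the Randomized Subproblem

Proposition 2 applies to every subset of the transactions. Sampling them at rates proportional to $b_t^2$ gives the next result.

**Proposition 3.** *For any $T$ transactions and any $b\in[0,1]^T$, we have $\Phi(b)\le Cn\,\ell(T/n)$.*

Theorem 1 follows from Propositions 1 and 3 by optimizing $\eta$.

## 5. A Market That Is Hard to Estimate

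We now describe the market behind Theorem 2. It depends on positive integers $G,L,B,M$ and a power of two $Y$ with $M\le(Y-1)^r$.

*Products.* There are three kinds:

- *markers* $(g,m,o)$, with group $g\in[G]$, level $m\in[L]$, and $o\in\{0,1\}$;
- *block products*, arranged in $B$ blocks of size $2L$;
- *tags* $(e,y)$, with $e\in[r]$ and $y\in[Y]$.

*Offer sets.* Draw $\omega\in\{0,1\}^L$, $\mathbf y\in[Y]^r$, and a block $\beta$ uniformly and independently. Then draw a uniform $L$-subset $R$ of block $\beta$. Offer the products in $R$, the markers $(g,m,\omega_m)$ for all $g$ and $m$, and the tags $(e,y_e)$ for all $e$. This defines $\nu$.

*Signal types.* A Sylvester–Hadamard matrix supplies $Y-1$ functions $[Y]\to\{\pm1\}$ that have mean zero and are orthonormal under the uniform distribution. Fix $M$ distinct $r$-tuples $(\chi_{i,1},\dots,\chi_{i,r})$, $i\in[M]$, of these functions.

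For each $(g,i)\in[G]\times[M]$, draw a word $\zeta\in\{0,1\}^L$ and an ordering of each block, all uniformly and independently. Type $(g,i)$ ranks, in order:

1. the tags $(e,y)$ with $\chi_{i,e}(y)=-1$, in a fixed order;
2. for $m=1,\dots,L$, the $m$th product of each block, followed by the marker $(g,m,\zeta_m)$;
3. the remaining block products;
4. the alternative $0$, and then everything else.

*Population.* One third of the customers are divided equally among the $GM$ signal types. Another third use lists of the same form without step 1, with the group, word, and orderings drawn uniformly for each customer. The last third rank all block products first, in uniformly random order. The random choice of the signal types defines a prior on $p$.

**Proposition 4.** *Suppose that $2GL+2BL+rY\le n$, that $GL+L+r\le k$, and that*

$$32\cdot4^r8^L\le M\le(Y-1)^r,\qquad BGM^2\log(2+L)\ge64T.$$

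*Then $\mathcal R(n,k,T)\ge L/(4608\cdot4^rM)$.*

Markers and tags separate the contributions of the signal types, so an accurate estimate must recover much of each block ordering. An ordering carries about $\log L$ units of information per product. Purchases at level $L$ are exponentially rare, which limits $L$ to order $\log(T/(nk))$. This is the source of the iterated logarithm.

## 6. Extensions: Adaptive Availability and Censored Demand

### 6.1. Adaptive Availability

Stockouts and booking controls make offer sets depend on past sales. The sparse approximation argument mentioned in §2 covers this case, with $\log n$ in place of $\ell$.

**Proposition 5.** *Let $p\in\mathcal Q$. Suppose that $S_t$ depends arbitrarily on the past and that, given the past and $S_t$, the choice $j_t$ has distribution $p(\cdot\mid S_t)$. Every $\varepsilon$-MLE satisfies*

$$\mathbb E\,\frac1T\sum_th_{S_t}^2(\hat q,p)\le35\sqrt{\frac{\kappa\log(d!)}{T}}+6\varepsilon .$$

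*For fixed $p$, exact MLEs $\hat q_T$ also satisfy $\sum_{t\le T}h_{S_t}^2(\hat q_T,p)=O(\sqrt T)$ almost surely.*

Thus $\hat q_T(\cdot\mid S)\to p(\cdot\mid S)$ whenever the number of appearances of $S$ grows faster than $\sqrt T$. This contains the consistency of choice probabilities in Corollary 1 of van Ryzin and Vulcano (2015).

### 6.2. Censored Demand

Suppose that a customer arrives in each period with probability $\lambda$ and that only sales are recorded. A period without an arrival then looks like the arrival of a type that ranks $0$ first. As $\lambda\in[0,1]$ and $\mathbf x$ vary, the outcome probabilities range over the version of $\mathcal Q$ that includes such types.

A global maximizer of the censored likelihood is therefore an MLE over that class. Theorem 1 and Proposition 5 apply to the per-period outcome probabilities, with $T$ counting all periods. They do not identify $\lambda$ separately.

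## 7. Conclusions

With correctly specified demand and independent transactions, the MLE over all rankings needs only slightly more than $nk$ observations to predict well on average over the offer set distribution. In the range of Corollary 1, its worst-case risk is optimal up to a factor depending on $r$.

These guarantees are statistical. Subproblem (1) remains NP-hard, and we analyze the stopping rule of §3.2 rather than the likelihood ratio test in the original implementation. The exact rate is still open for $T$ close to $nk$, for superpolynomial $T$, and for adaptive offer sets.

## Appendix. Proofs

### A.1. Preliminaries

We use three standard facts about independent uniform signs $\xi_t$.

**(F1) Contraction** (Meir and Zhang 2003). Let $c,\phi_t,y_t$ be bounded real functions on a set, with $|\phi_t(q)-\phi_t(q')|\le|y_t(q)-y_t(q')|$ for all $q,q',t$. Then $\mathbb E\sup(c+\sum_t\xi_t\phi_t)\le\mathbb E\sup(c+\sum_t\xi_ty_t)$.

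For the other two, let $F\subset\mathbb R^T$ be finite and let $Z=\max_{x\in F}\sum_t\xi_tx_t$ (Boucheron et al. 2013, Chapters 6 and 13).

**(F2) Entropy integral.** $\mathbb EZ\le C\int_0^\infty\sqrt{\log N(\rho)}\,d\rho$, where $N(\rho)$ is the largest size of a subset of $F$ with pairwise Euclidean distances at least $\rho$.

**(F3) Concentration.** If $\|x\|_2^2\le v$ on $F$, then $\mathbb P(Z\ge\mathbb EZ+u)\le e^{-u^2/(8v)}$ for $u>0$.

We also use the inequality

$$h_S^2(q,p)\le12\,h_S^2\big((q+p)/2,\,p\big).\tag{2}$$

To see it, take numbers $q\ne p$ with midpoint $\bar q$. The ratio $|\sqrt q-\sqrt p|/|\sqrt{\bar q}-\sqrt p|$ equals $2(\sqrt{\bar q}+\sqrt p)/(\sqrt q+\sqrt p)$, which is at most $2+\sqrt2$.

### A.2. Proof of Proposition 1

*Step 1: A reference model.* We first find $u\in\mathcal Q$ with $u(j\mid S)\ge1/(2\kappa)$. If all rankings are allowed, the uniform distribution works.

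Otherwise, the pair $(0,\mathcal N)$ has probability zero under every model, and we drop it from all sums. Mix equally a uniform ranking with $0$ last and a uniform type that places exactly one product above $0$. Each offered product gets probability at least $1/(2k)$. If $m<n$ products are offered, then $0$ gets $(n-m)/(2n)\ge1/(2(m+1))$.

Set $p'=(1-\eta)p+\eta u\in\mathcal Q$ and $w=1/p'$. Then $w\le2\kappa/\eta$ and $pw\le1/(1-\eta)\le2$. Define

$$f_q=\log\frac{1+qw}{2},\qquad v_q=qw^2,\qquad\tau=\frac{\eta}{768\kappa}.$$

Write $P_Tf=T^{-1}\sum_tf(z_t)$, $Pf=\mathbb E_{S\sim\nu}\sum_jp(j\mid S)f(j,S)$, and $H=H_\nu$.

*Step 2: A basic inequality.* By concavity, $P_Tf_{\hat q}\ge\frac12P_T\log(\hat q/p')\ge-\varepsilon/2$.

For $q\in\mathcal Q$, put $\bar q=(q+p')/2$. Kullback–Leibler divergence dominates $h_S^2$, so

$$Pf_q=P\log(\bar q/p)+P\log(p/p')\le-H^2(\bar q,p)+2\eta .$$

Since $h_S^2$ is at most the $\ell_1$ distance, $H^2(\bar q,(q+p)/2)\le\eta$. By (2) and the triangle inequality, $H^2(q,p)\le24H^2(\bar q,p)+24\eta$. Hence

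$$Pf_q\le-H^2(q,p)/24+3\eta.$$

Next, $pv_q\le2qw$ and $q\le2p+2(\sqrt q-\sqrt p)^2$ give $Pv_q\le8\kappa+(8\kappa/\eta)H^2(q,p)$. That is, $2\tau Pv_q\le(\eta+H^2(q,p))/48$. Combining these bounds,

$$\frac{H^2(\hat q,p)}{48}\le\Delta+4\eta+\frac\varepsilon2,\qquad\Delta=\sup_{q\in\mathcal Q}\big\{(P_T-P)f_q-2\tau Pv_q\big\}.\tag{3}$$

*Step 3: Symmetrization.* Put $\phi_q=f_q+\tau v_q$. The expression in braces equals $(P_T-P)\phi_q-\tau(P_T+P)v_q$. Replace $P$ by the empirical average $P_T'$ of an independent copy of the data. By Jensen's inequality, this can only increase the expected supremum.

Exchanging $z_t$ with its copy preserves both the joint distribution and $(P_T+P_T')v_q$. We may therefore insert random signs and split the supremum, obtaining

$$\mathbb E\Delta\le\frac2T\,\mathbb E\sup_q\sum_t\big[\xi_t\phi_q(z_t)-\tau v_q(z_t)\big].$$

Let $w_t=w(z_t)$, and note that $\tau w_t\le1$. As a function of $q(z_t)\ge0$, the quantity $\phi_q(z_t)$ has derivative between $0$ and $w_t+\tau w_t^2\le2w_t$. By (F1), applied conditionally on the data,

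$$\mathbb E\Delta\le\frac2T\,\mathbb E\sup_q\sum_t(2\xi_tw_t-\tau w_t^2)\,q(z_t).$$

This objective is linear in $q$, so it is maximized by a single type. With $b_t=\tau w_t/2$, the right side equals $8\,\mathbb E\Phi(b)/(\tau T)$. Substituting in (3) completes the proof. ∎

### A.3. Proof of Proposition 2

Call $j_t$ the *head* of row $t$ and $S_t\setminus\{j_t\}$ its *tail*. Given a column $a$, call row $t$ *active* if $a_t=1$, and let $c_i$ be the number of active rows with head $i$. Since $\sum_ic_i\le s$, there are at most $\binom{\lfloor s\rfloor+d}{d}\le[e(1+s/d)]^d$ possible vectors $c$.

Fix one that occurs, and let $F$ be the set of distinct columns with that vector. It suffices to show that

$$|F|\le\Big[e^2\Big(1+\frac sd\min\{k,\,1+\log(1+T/s)\}\Big)\Big]^d.\tag{4}$$

*Step 1: Recovering a column by questions.* We maintain a set $U$, initially $\mathcal N$, whose members are initially unmarked. Row $t$ is *open* if $S_t\subseteq U$. An alternative $i\in U$ is *ready* if exactly $c_i$ open rows have head $i$. It is *blocked* if it lies in the tail of an open active row.

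While $U\neq\varnothing$, take the smallest ready, unmarked $i\in U$ and ask whether it is unblocked.

- If the answer is no, mark $i$.
- If the answer is yes, declare the open rows with head $i$ active and unmark the members of their tails. Declare all other open rows containing $i$ inactive. Then delete $i$ from $U$.

Only unblocked alternatives are deleted, so an active row stays open until its head is deleted. This has three consequences.

First, the declarations are correct. All $c_i$ active rows with head $i$ are open, so readiness means that they are all the open rows with that head. The other open rows containing $i$ are inactive because $i$ is unblocked.

Second, every marked alternative is blocked. It was blocked when marked, and it is unmarked as soon as a row that blocks it closes.

Third, a question is always available. Let $\sigma$ be a type with column $a$, and let $i$ be its first alternative in $U$. An open row containing $i$ is active exactly when its head is $i$. Thus $i$ is ready and unblocked, and hence unmarked.

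At most $d$ negative answers occur between deletions, so the procedure ends with every row declared. Each question is determined by the earlier answers, and the full answer sequence determines $a$.

Let $Q_i$ be the number of questions about $i$. Only the last of them is answered yes. For $m<Q_i$, alternative $i$ is unmarked between its $m$th and $(m+1)$st questions, at the closing of an active row whose tail contains $i$. *Charge* the pair $(i,m)$ to one such row. For fixed $i$, different values of $m$ are charged to different rows.

It follows that there are at most $ks$ negative answers. Every answer sequence ends with its $d$th positive answer, so

$$|F|\le\binom{\lfloor ks\rfloor+d}{d}\le[e(1+ks/d)]^d.\tag{5}$$

*Step 2: The entropy of the answers.* Draw $a$ uniformly from $F$. Let $\pi_{i,m}$ be the conditional probability, given all earlier answers, that the $m$th question about $i$ is answered yes. Put $\Lambda_{i,m}=\pi_{i,1}+\dots+\pi_{i,m}$. If $\gamma_{i,m}\ge0$ is determined before that answer is given, then

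$$\mathbb E\,\gamma_{i,Q_i}=\mathbb E\sum_{m\le Q_i}\pi_{i,m}\gamma_{i,m},\tag{6}$$

where terms with $\pi_{i,m}=0$ are omitted. Taking $\gamma=1$, $\gamma=\mathbf 1\{\Lambda\le x\}$, and $\gamma=\Lambda/\pi$ gives

$$\mathbb E\Lambda_{i,Q_i}=1,\qquad\mathbb P(\Lambda_{i,Q_i}\le x)\le x,\qquad\mathbb E\frac{\Lambda_{i,Q_i}}{\pi_{i,Q_i}}\le\mathbb E\sum_{m\le Q_i}\Lambda_{i,m}.$$

The second relation implies $\mathbb E\log(1/\Lambda_{i,Q_i})\le1$. With Jensen's inequality, the other two then give

$$\mathbb E\log\frac1{\pi_{i,Q_i}}\le1+\log\Big(1+\mathbb E\sum_{m<Q_i}\Lambda_{i,m}\Big).$$

By the chain rule, $\log|F|$ is the expected sum of the binary entropies of the $\pi_{i,m}$. The binary entropy of $\pi$ is at most $\pi\log(1/\pi)+\pi$. Using (6) and concavity,

$$\log|F|\le d+\sum_i\mathbb E\log\frac1{\pi_{i,Q_i}}\le2d+d\log\Big(1+\frac{\mathbb E\,\Xi}{d}\Big),\qquad\Xi=\sum_i\sum_{m<Q_i}\Lambda_{i,m}.\tag{7}$$

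*Step 3: Bounding $\Xi$.* Let $\Gamma_t$ be the sum of the probabilities $\pi_{i,m}$ over all questions about tail members of row $t$ that are asked while the row is open. If $(i,m)$ is charged to row $t$, the questions about $i$ contribute exactly $\Lambda_{i,m}$ to $\Gamma_t$. Hence $\Xi\le\sum_ta_t\Gamma_t$.

Consider the running product of $e^{\pi_{i,m}}\mathbf 1\{\text{the answer is no}\}$ over the questions counted in $\Gamma_t$. It is a nonnegative supermartingale, because $(1-\pi)e^\pi\le1$. If row $t$ is active, all these answers are negative. Therefore $\mathbb E[a_te^{\Gamma_t}]\le1$.

Apply the inequality $\Gamma_t\le x+e^{\Gamma_t-x}$ with $x=\log(1+T/s)$. This gives

$$\mathbb E\,\Xi\le sx+Te^{-x}\le s\big(1+\log(1+T/s)\big).$$

Together with (5) and (7), this proves (4). ∎

### A.4. Proof of Proposition 3

Write $\ell_*=\ell(T/n)\ge\log2$ and $\|a\|^2=\sum_tb_t^2a_t^2$. Let $F_v=\{a\in A:\|a\|^2\le v\}$.

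*Step 1: Packing.* Let $v\ge d$ and $0<\delta\le2$. Suppose that $N$ columns in $F_v$ satisfy $\|a-a'\|^2\ge\delta v$ pairwise. We claim that

$$\log N\le Cd\big(\ell_*+\log(2/\delta)\big).\tag{8}$$

We may assume that $x=(\log N)/d\ge1$. Set $\theta=3\log N/(\delta v)$, and retain each row $t$ independently with probability $1-e^{-\theta b_t^2}\le\theta b_t^2$.

Two given columns agree on all retained rows with probability at most $e^{-\theta\delta v}=N^{-3}$. By a union bound and Markov's inequality, each of the following fails with probability at most $1/4$:

- the $N$ columns remain distinct;
- at most $4\theta T$ rows are retained;
- the columns have on average at most $4\theta v$ retained ones.

Fix an outcome in which all three hold. At least $N/2$ columns have at most $s=8\theta v=24xd/\delta$ retained ones. The number of retained rows divided by $s$ is at most $T/n$. Proposition 2, applied to the retained rows, gives

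$$x\le4+2\log(26x/\delta)+\ell_* .$$

Since $2\log x\le x/2+1$, this proves (8).

*Step 2: Chaining.* For nonempty $F_v$, let $Z_v=\max_{a\in F_v}\sum_t\xi_tb_ta_t$. Squared distances within $F_v$ are at most $2v$. By (F2) and (8), there is a universal $C_1\ge1$ such that

$$\mathbb EZ_v\le C\int_0^{\sqrt{2v}}\sqrt{d\big(\ell_*+\log(2v/\rho^2)\big)}\,d\rho\le C_1\sqrt{vd\ell_*}\qquad(v\ge d).$$

Put $v_0=16C_1^2d\ell_*\ge d$. For $v\ge v_0$ we have $\mathbb EZ_v\le v/4$, so (F3) gives

$$\mathbb E(Z_v-v/2)_+\le\int_{v/4}^\infty e^{-u^2/(8v)}\,du\le16e^{-v/128}.$$

Let $v_i=2^iv_0$. Each column either lies in $F_{v_0}$ or satisfies $v_i/2<\|a\|^2\le v_i$ for some $i\ge1$. Omitting empty classes,

$$\Phi(b)\le\frac{v_0}2+\sum_{i\ge0}\mathbb E\Big(Z_{v_i}-\frac{v_i}2\Big)_+\le\frac{v_0}2+C\le Cn\ell_*.\qquad∎$$

### A.5. Proof of Theorem 1

Let $\eta=\sqrt{nk\,\ell(T/n)/T}$. If $\eta>1/2$, the claim follows from $H_\nu^2\le2$. Otherwise, combine Propositions 1 and 3. ∎

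### A.6. Proof of Proposition 4

Fix an estimator $\hat q$. Unless indicated otherwise, expectations include the prior, the data, and a fresh offer set $(\omega,\mathbf y,\beta,R)$.

*Step 1: Marker probabilities.* Define

$$I_i(\mathbf y)=\prod_e\frac{1+\chi_{i,e}(y_e)}2,\qquad\psi_i(\mathbf y)=\prod_e\chi_{i,e}(y_e).$$

The $\psi_i$ are orthonormal with mean zero, and $\mathbb E_{\mathbf y}[I_{i'}\psi_i]=2^{-r}\mathbf 1\{i=i'\}$.

For type $(g,i)$ and block $\beta$, let $X_m$ be the set of the first $m$ products in its ordering. Let $\alpha_{g,i,m}(\omega,\beta,R)$ be the indicator that $R\cap X_m=\varnothing$ and that $m$ is the first index with $\zeta_m=\omega_m$. The type buys marker $(g,m,\omega_m)$ exactly when $I_i\,\alpha_{g,i,m}=1$.

Whether we average over $(\omega,R)$ for a fixed type or over the type for a fixed offer set, $\alpha_{g,i,m}$ has mean

$$\rho_m=2^{-m}\binom Lm\Big/\binom{2L}m\ge8^{-L}.$$

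Write $p_{g,m}$ and $\hat q_{g,m}$ for the true and estimated probabilities of the offered marker in group $g$ at level $m$. Then

$$F_{g,m}:=3G\,p_{g,m}=\rho_m+\frac1M\sum_iI_i\,\alpha_{g,i,m}.\tag{9}$$

In particular, $p_{g,m}\ge\rho_m/(3G)$. Each product in $R$ has probability at least $1/(3L)$.

*Step 2: The data reveal little about one ordering.* Fix $(g,i,\beta)$. Condition on all prior variables except the ordering of block $\beta$ by type $(g,i)$, and compare two values of this ordering.

The resulting models differ only when block $\beta$ is offered. They then differ on at most two products, each a marker of group $g$ or a member of $R$, and by $1/(3GM)$ on each. Given $\beta$, they differ at the level-$m$ marker with probability at most $2\rho_m$. The chi-square divergence for one transaction is thus at most

$$\frac1B\cdot\frac1{(3GM)^2}\Big(6L+\sum_m2\rho_m\frac{3G}{\rho_m}\Big)\le\frac{2L}{BGM^2}.$$

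Chi-square divergence dominates Kullback–Leibler divergence. Hence the mutual information $\mathcal I$ between the ordering and the data is at most $2TL/(BGM^2)\le L\log(2+L)/32$.

Put $z=\lfloor L/2\rfloor+1$ and $J=\log(2^zz!)$. Since $z!\ge z^{z/2}$, we have $J\ge(L/4)\log(2+L)$. Thus $\mathcal I\le J/8$.

Consider any guesses $\hat X_1,\dots,\hat X_L$ based on the data and the conditioned variables. Let $E$ be the event that at least $z$ of them are correct. Any $z$ levels split the $2L$ positions into $z+1$ nonempty intervals, and the product of the factorials of their lengths is at most $(2L-z)!$. So, if the guesses were independent of the ordering, $E$ would have probability at most

$$\binom Lz\frac{(2L-z)!}{(2L)!}\le\frac{2^{-z}}{z!}=e^{-J}.$$

Now use the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. Take $f=J\mathbf 1_E$, with $P$ the joint law of the ordering and the guesses, and $Q$ the product of its marginals. This gives

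$$\mathbb P(E)\le\frac{\mathcal I+\log(2-e^{-J})}{J}\le\frac18+\frac{\log(3/2)}{\log2}<\frac34 .$$

Here we used $J\ge\log2$ and the fact that $\log(2-e^{-J})$ is concave in $J$ and vanishes at zero. Outside $E$, at least $L/2$ guesses are wrong. The expected number of wrong guesses is therefore at least $L/8$.

*Step 3: From estimates to guesses.* Define

$$\hat F_{g,m}=\min\{3G\,\hat q_{g,m},\,3\rho_m\},\qquad\hat\alpha_{g,i,m}=2^rM\,\mathbb E_{\mathbf y}[\hat F_{g,m}\psi_i].$$

By (9), the second formula with $F_{g,m}$ in place of $\hat F_{g,m}$ returns $\alpha_{g,i,m}$. Bessel's inequality gives

$$\sum_i(\hat\alpha_{g,i,m}-\alpha_{g,i,m})^2\le4^rM^2\,\mathbb E_{\mathbf y}(\hat F_{g,m}-F_{g,m})^2.\tag{10}$$

For fixed $\beta$ and $\zeta$, each candidate for $X_m$ determines $\alpha_{g,i,m}$ as a function of $(\omega,R)$. Given that $R$ avoids one candidate, it avoids a different one with probability at most $(L-m)/(2L-m)\le1/2$. Distinct candidates are therefore at mean squared distance at least $\rho_m$.

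Let $\hat X_m$ be a candidate nearest to $\hat\alpha_{g,i,m}$. If this guess is wrong, then $\mathbb E_{\omega,R}(\hat\alpha_{g,i,m}-\alpha_{g,i,m})^2\ge\rho_m/4$. Applying Step 2 and averaging over $\beta$,

$$\sum_m\rho_m^{-1}\,\mathbb E(\hat\alpha_{g,i,m}-\alpha_{g,i,m})^2\ge L/32\qquad\text{for every }(g,i).\tag{11}$$

*Step 4: Comparison with Hellinger error.* Fix $g$, $m$, and the fresh offer set. Under the prior, $N=\sum_i\alpha_{g,i,m}$ is binomial with mean $\mu=M\rho_m\ge1$. Since $(x-\mu)_+\le x^2/(4\mu)$ for all real $x$,

$$\mathbb E(N-2\mu)_+^2\le\frac{\mathbb E(N-\mu)^4}{16\mu^2}\le\frac{\mu+3\mu^2}{16\mu^2}\le\frac14.$$

By (9), $(F_{g,m}-3\rho_m)_+\le(N-2\mu)_+/M$. Truncation does not increase the distance between square roots, so also

$$\big(\hat F_{g,m}-\min\{F_{g,m},3\rho_m\}\big)^2\le36G\rho_m\big(\sqrt{\hat q_{g,m}}-\sqrt{p_{g,m}}\big)^2.$$

Consequently,

$$\mathbb E(\hat F_{g,m}-F_{g,m})^2\le72G\rho_m\,\mathbb E\big(\sqrt{\hat q_{g,m}}-\sqrt{p_{g,m}}\big)^2+\frac1{2M^2}.\tag{12}$$

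Sum (11) over $(g,i)$, apply (10) and (12), and divide by $G$:

$$\frac{ML}{32}\le72\cdot4^rM^2\,\mathbb EH_\nu^2(\hat q,p)+\frac{4^r8^LL}{2}.$$

The last term is at most $ML/64$ by assumption. So the risk averaged over the prior, and hence the worst-case risk, is at least $L/(4608\cdot4^rM)$. ∎

### A.7. Proofs of Theorem 2 and Corollary 1

The minimax risk is nonincreasing in $T$, and $nk\le n^{2r}$, so it suffices to treat $T\ge nk$. We may also assume that $n$ exceeds a constant depending on $r$. Indeed, only finitely many other triples $(n,k,T)$ are admissible. Each has positive minimax risk, as one sees by always offering $\{0,1\}$ and comparing purchase probabilities $1/3$ and $2/3$.

Put $x=T/(nk)\ge1$ and $k_0=\min\{k-r,\lfloor n/6\rfloor\}$. Then $k_0\ge2$ and $k_0\ge c_rk$. Choose

$$L=\max\Big\{1,\min\big\{\lfloor k_0/2\rfloor,\lfloor\tfrac16\log_2x\rfloor\big\}\Big\},\qquad G=\Big\lfloor\frac{k_0}{2L}\Big\rfloor,\qquad B=\Big\lfloor\frac n{6L}\Big\rfloor,$$

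and let $Y$ be the largest power of two not exceeding $n/(3r)$. The two size constraints of Proposition 4 hold. Moreover, $BG\ge nk_0/(48L^2)$ and $8^L\le8\sqrt x$.

Set $M=\lceil C_rL\sqrt{x/\log(2+L)}\,\rceil$, with $C_r$ large enough that both lower bounds on $M$ in Proposition 4 hold. Since $T\le n^{2r}$, we have $M\le C_r\,n^{r-1/2}\log n$, which is at most $(Y-1)^r$ for large $n$. Proposition 4 now gives

$$\mathcal R(n,k,T)\ge c_r\sqrt{\log(2+L)/x}.$$

Finally, $L\ge c_r\min\{k,\log(2+x)\}$, so $\log(2+L)\ge c_r\ell(x)$. This proves Theorem 2.

In the range of Corollary 1, $k\le x^r$ and so $T/n\le x^{r+1}$. Hence $\ell(T/n)\le\ell(x)+\log(r+1)\le C_r\ell(x)$. The ratio $\ell(x)/x$ is bounded for $x\ge1$, so the minimum with $1$ in Theorem 2 affects only the constant. For $k=n$, the quantity $\log(2+T/n)$ lies between $\log n$ and $C_r\log n$, so $\ell(T/n)$ is of order $\log\log n$. ∎

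### A.8. Proof of Proposition 5

Let $K=d!$ and $D(q)=\sum_th_{S_t}^2(q,p)$, and fix an integer $m\ge1$. Let $\mathcal G$ be the set of models $g=(p+q_m)/2$, where $q_m$ is an equal mixture of $m$ types, not necessarily distinct. Then $|\mathcal G|\le K^m$.

Given the past and $S_t$, the mean of $\sqrt{g(z_t)/p(z_t)}$ is $1-h_{S_t}^2(g,p)/2$. Hence $\exp\{[\mathcal L(g)-\mathcal L(p)+D(g)]/2\}$ has mean at most one. It follows that

$$Z=\max_{g\in\mathcal G}\big[\mathcal L(g)-\mathcal L(p)+D(g)\big]\qquad\text{satisfies}\qquad\mathbb Ee^{Z/2}\le K^m.$$

Given the data, form $q_m$ from $m$ independent draws from a type distribution that induces $\hat q$. Write $\mathbb E'$ for expectation over these draws. The resulting $g$ has mean $\bar q=(p+\hat q)/2$, and each of its entries has variance at most $\hat q/(4m)$. Since $\bar q\ge\hat q/2$ and $g\ge p/2$, at each observed transaction

$$\mathbb E'\log\frac{\bar q}g\le\mathbb E'\frac{\bar q}g-1=\mathbb E'\frac{(\bar q-g)^2}{\bar q\,g}\le\frac1{mp}.$$

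Let $W=\sum_t1/p(z_t)$. Concavity gives $\mathcal L(\bar q)\ge\mathcal L(p)-\varepsilon T/2$. By (2) and the convexity of $D$,

$$D(\hat q)\le12D(\bar q)\le12\,\mathbb E'D(g)\le12\,(Z+W/m)+6\varepsilon T.\tag{13}$$

Now $\mathbb EZ\le2m\log K$ and $\mathbb EW\le\kappa T$. Put $x=\sqrt{\kappa\log K/T}$ and $m=\lceil\sqrt{\kappa T/(2\log K)}\,\rceil$. Then

$$\mathbb ED(\hat q)/T\le24\sqrt2\,x+12x^2+6\varepsilon.$$

This is at most $35x+6\varepsilon$ when $x\le2/35$. For larger $x$, the claim follows from $h_S^2\le2$.

For the almost sure statement, take $m=\lceil\sqrt T\,\rceil$. Markov's inequality gives $\mathbb P(Z>2m\log K+4\log T)\le T^{-2}$. Also $W\le T/p_{\min}$ almost surely, where $p_{\min}$ is the smallest positive choice probability under $p$. The claim follows from (13) and the Borel–Cantelli lemma. ∎
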